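# Certifying Helpful Learnwares with a Single Sampling Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *learnware market* stores trained models together with short summaries of their training distributions. Xie, Tan, Jiang and Zhou proposed a score that decides from such a summary whether a model can serve part of a new task, and their main theorem controls both false rejections and false acceptances. Their proof combines a concentration theorem for kernel mean embeddings, an approximation theorem for reduced sets, and a binomial tail bound. In this paper, we replace all three with one lemma, proved from scratch by convexity and Markov's inequality. The resulting proof has explicit constants and logarithmic dependence on the confidence level, and it holds for all sample sizes. It also makes explicit a logarithmic dependence on the market size, which we show to be unavoidable.

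## 1 Introduction

A user with few labeled examples may do better by reusing existing models than by training her own. The learnware paradigm [14] supports this through a market in which each model carries a specification. A common choice is the Reduced Kernel Mean Embedding (RKME) [10], which compresses a developer's $N$ training points into $M$ weighted points.

The difficulty is to recognize useful models from these summaries. Xie *et al.* [11] reweight the user's $N_t$ examples to imitate a specification, and score the model by the remaining mismatch and its reweighted loss. Their Theorem 1 provides a threshold that, with high probability, accepts every model with risk at most $\epsilon$ on a component of weight at least $w$ in the user's distribution. Moreover, every accepted model has risk at most

$$\epsilon+O\left(\sqrt{\frac1N}+\sqrt{\frac1M}+\sqrt{\frac1{N_tw}}\right)\tag{1}$$

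on its own input distribution, measured against the user's labels.

The original proof treats the three terms separately. It imports a concentration theorem [5] for the first and a reduced-set bound [13] for the second. For the third, it bounds the number of user examples drawn from a component, and then applies concentration to this subsample of random size. We ask two questions:

1. *Can one elementary argument give all three terms?*
2. *How must the constant in (1) depend on the size of the market?*

For the first question, we observe that each term measures how well an average of sample points approximates a mean. One lemma, applied with three choices of parameters, therefore suffices. It needs no outside concentration or approximation result, and it never estimates the size of the subsample. For the second question, our proof has a factor $\sqrt{\log C}$ in the first term for a market of $C$ learnwares, and a two-point example shows that this factor is necessary.

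Section 2 fixes the setting, and Sections 3 and 4 answer the two questions. Section 5 reviews earlier work and Section 6 concludes. The complete proof of the theorem is in Appendices A.1–A.3.

## 2 Preliminary

This section recalls the setting of [11].

**RKME specification** Let $k$ be a kernel on $\mathcal X$ with $k(\mathbf x,\mathbf x)\le1$. Let $\mathcal H$ be its RKHS, with norm $\|\cdot\|$, and put $\phi(\mathbf x)=k(\mathbf x,\cdot)$. As usual, $\mathcal H$ is separable and $\phi$ is measurable. The embedding of a distribution $P$ is $\mu_P=\mathbb E_P\,\phi(\mathbf x)$. Both $\phi(\mathbf x)$ and $\mu_P$ have norm at most 1.

Developer $i\in[C]$ holds $N$ i.i.d. points $\mathbf x_{in}$ from $P_i$. Write $\mu_i=\mu_{P_i}$ and $\hat\mu_i=\frac1N\sum_n\phi(\mathbf x_{in})$. She submits a model $\hat f_i$ with the specification $\tilde\mu_i=\sum_{m=1}^M\beta_{im}\phi(\mathbf z_{im})$ obtained from

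$$\min_{\boldsymbol\beta,\mathbf z}\ \Big\|\hat\mu_i-\sum_{m=1}^M\beta_m\phi(\mathbf z_m)\Big\|^2.\tag{2}$$

**Problem setup** The user holds $N_t$ i.i.d. points $\mathbf x_{tn}$ from $P_t$, labeled by $f_t$. For a loss $L$, define

$$L_i(\mathbf x)=L(\hat f_i(\mathbf x),f_t(\mathbf x)),\qquad R_i=\mathcal L(P_i,\hat f_i,f_t)=\mathbb E_{P_i}L_i(\mathbf x).$$

The boundedness hypothesis, as used in the proofs of [11], is that $L_i\in\mathcal H$ and $\|L_i\|\le U$ for a constant $U>0$. In particular, $R_i=\langle L_i,\mu_i\rangle$.

**Instance-recurrent assumption** The user's distribution is a mixture $P_t=\sum_iw_iP_i$. The *key learnwares* have weight at least $w\in(0,1]$ and are assumed to have risk at most $\epsilon$. We use only the consequence

$$P_t\ge wP_i\ \text{ as measures},\qquad R_i\le\epsilon\qquad(i\in\mathrm{Key}).\tag{3}$$

This follows from either version of the assumption in [11], the one in the main text or the one in the appendix.

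**Scoring criterion** Let $\nu_i=\sum_n\eta_{in}\phi(\mathbf x_{tn})$ be the point nearest to $\tilde\mu_i$ in the convex hull of the $\phi(\mathbf x_{tn})$. The score is

$$h_i=U\|\tilde\mu_i-\nu_i\|+\sum_{n=1}^{N_t}\eta_{in}L_i(\mathbf x_{tn})=U\|\tilde\mu_i-\nu_i\|+\langle L_i,\nu_i\rangle.\tag{4}$$

A learnware is accepted as helpful when $h_i\le\theta$.

## 3 Why Does the Score Identify Helpful Learnwares?

In this section, we reduce the theorem to two distances and bound both with one lemma.

### 3.1 Analyses of the score

Let $e_i=\|\tilde\mu_i-\mu_i\|$ be the error of the specification, and let $d_i=\|\tilde\mu_i-\nu_i\|$ be the error of the reweighting.

**Proposition 1** *Every learnware satisfies*

$$R_i-Ue_i\ \le\ h_i\ \le\ R_i+U(e_i+2d_i).$$

We therefore need $e_i$ to be small throughout the market, and $d_i$ to be small for the key learnwares.

### 3.2 The sampling lemma

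**Lemma 1** *Let $P$ and $Q$ be distributions with $Q\ge pP$, where $0<p\le1$. Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. from $Q$, and let $\ell>0$. With probability at least $1-2e^{-\ell}$, some nonempty $A\subseteq[n]$ satisfies*

$$\Big\|\frac1{|A|}\sum_{j\in A}\phi(\mathbf x_j)-\mu_P\Big\|<4\sqrt{\frac{\ell}{np}}.$$

*When $p=1$, this holds with $A=[n]$.*

The proof follows the quantity $e^{-\lambda r|A|}\cosh(\lambda\|S\|)$, where $S$ is the centered sum over $A$ and $r$ is the desired accuracy. Its expectation shrinks by a fixed factor with each sample point. A value below $1/2$ certifies both that $A$ is nonempty and that its average is accurate.

The three terms of (1) are three instances of the lemma:

| Term | $P$ | $Q$ | $n$ | $p$ |
|---|---|---|---|---|
| $1/\sqrt N$ | $P_i$ | $P_i$ | $N$ | $1$ |
| $1/\sqrt M$ | developer's empirical distribution | the same | $M$ | $1$ |
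| $1/\sqrt{N_tw}$ | $P_i$ | $P_t$ | $N_t$ | $w$ |

### 3.3 The theoretical guarantee

Fix $\delta\in(0,1)$ and let $K=\max\{1,|\mathrm{Key}|\}$. For $s\ge1$, put

$$\ell_s=\log\frac{6s}{\delta},\qquad a_s=\frac4{\sqrt M}+4\sqrt{\frac{\ell_s}N},\qquad b=4\sqrt{\frac{\ell_K}{N_tw}}.$$

**Theorem 1** *In the setting of Section 2, take $\theta=\epsilon+U(3a_K+2b)$. With probability at least $1-\delta$, both of the following hold:*

- *Every key learnware has $h_i<\theta$.*
- *Every learnware with $h_i\le\theta$ satisfies*

$$\mathcal L(P_i,\hat f_i,f_t)\ \le\ \theta+Ua_C\ \le\ \epsilon+16U\left(\sqrt{\frac{\log(6C/\delta)}N}+\sqrt{\frac1M}+\sqrt{\frac{\log(6K/\delta)}{N_tw}}\right).$$

This is Theorem 1 of [11] with its constants written out; we have not optimized them. The threshold does not depend on $C$, and the models may depend arbitrarily on their training data.

**Remark 1** The theorem holds for all $N,M,N_t\ge1$. The threshold in [11, Eq. (24)] has $N_tw-\sqrt{(N_t/2)\log(1/\delta)}$ in place of $N_tw$, so it is defined only when $N_tw^2>\frac12\log(1/\delta)$. That restriction comes from the binomial estimate, a step absent from our proof.

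## 4 Dependence on the Market Size

The bound (1) suppresses logarithmic factors. Its detailed form in [11, Eq. (26)] has $\log(|\mathrm{Key}|/\delta)$ in the $1/\sqrt N$ term, where ours has $\log(6C/\delta)$. The union bound there covers only the key learnwares, although the conclusion concerns every accepted learnware.

For a prescribed set $I$ of candidates, our proof gives $a_{|I|}$ in place of $a_C$, with the same threshold (Remark 2). This recovers the logarithm of [11] for any single candidate, or for any $K$ of them. For the whole market at once, no proof can do so.

**Proposition 2** *Let $N$ be even, $M\ge2$, $N_t\ge3$, $0<\Delta\le1/4$ and $C\ge1+(N+1)e^{4N\Delta^2}$. There is a market with $U=1$ and $\epsilon=R_1$, whose only key learnware is learnware 1, with $w_1=1$, such that the following holds. With probability greater than $1/5$, some learnware has $h_i\le h_1$ and $R_i=\epsilon+\Delta$.*

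On this event, any threshold either rejects the key learnware or accepts one with excess risk $\Delta$. Taking $\Delta=1/4$ and $N=M=N_t\to\infty$ rules out a constant in (1) that is independent of $C$. When $(N+1)^2\le C-1\le e^{N/2}$, we may take $\Delta=\sqrt{\log(C-1)/(8N)}$, which matches the dependence on $C$ in Theorem 1. Proposition 2 plays no part in the proof of the theorem.

## 5 Related Work

Zhou [14] introduced learnwares, Wu *et al.* [10] developed the RKME specification, and Zhang *et al.* [13] gave the reduced-set bound adapted in [11]. The score and the theorem are due to Xie *et al.* [11], whose proof is the only earlier one we know. We keep two of their ideas. Proposition 1 condenses their Cauchy–Schwarz estimates, and they also compare the optimal weights with uniform weights on the examples from one component. Our simplification concerns the probabilistic and approximation arguments, all of which Lemma 1 replaces.

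The reweighting step is a form of kernel mean matching [3]. Yu and Szepesvári [12] analyze that method by comparing the optimizer with the true importance weights. With a density ratio bounded by $1/w$, their estimate has order $1/(w\sqrt{N_t})$, whereas (1) requires $1/\sqrt{N_tw}$. Hayakawa [1] obtains finer approximations of a mean by the convex hull of a sample, in terms of dimension or spectral decay. Neither is controlled in our setting.

The tools inside Lemma 1 are classical. The hyperbolic cosine of a norm is the potential used by Pinelis [6], and bounding a convex function by its chord is Hoeffding's device [2]. The iterated form of inequality (5) below appears in Juškevičius and Šileikis [4, Eq. (8)]. The case $p=1$ of the lemma is, up to constants, the known Hoeffding inequality in Hilbert space; see also [9]. Obtaining a sparse approximation by sampling is Maurey's method [7], and splitting off a dominated measure by a coin toss is the standard minorization construction [8]. What we add is the discount $e^{-\lambda r|A|}$ in the analysis of the subsample, which lets one calculation supply all three terms of (1).

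## 6 Conclusion

The guarantee for the RKME scoring criterion follows from Cauchy–Schwarz and one elementary sampling lemma. The lemma handles the developer's sample, its compression, and the user's reweighting in the same way. The proof covers all sample sizes, and its dependence on the market size has the correct order.

## References

[1] Satoshi Hayakawa, 'Convex-geometric error bounds for positive-weight kernel quadrature', *arXiv:2605.05705*, (2026).

[2] Wassily Hoeffding, 'Probability inequalities for sums of bounded random variables', *Journal of the American Statistical Association*, **58**(301), 13–30, (1963).

[3] Jiayuan Huang, Alexander J. Smola, Arthur Gretton, Karsten M. Borgwardt, and Bernhard Schölkopf, 'Correcting sample selection bias by unlabeled data', in *Advances in Neural Information Processing Systems 19*, (2007).

[4] Tomas Juškevičius and Matas Šileikis, 'Concentration inequalities for vector-valued martingales', *arXiv:2610.31449*, (2026).

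[5] Krikamol Muandet, Kenji Fukumizu, Bharath Sriperumbudur, and Bernhard Schölkopf, 'Kernel mean embedding of distributions: A review and beyond', *Foundations and Trends in Machine Learning*, **10**(1-2), 1–141, (2017).

[6] Iosif Pinelis, 'Optimum bounds for the distributions of martingales in Banach spaces', *Annals of Probability*, **22**(4), 1679–1706, (1994).

[7] Gilles Pisier, 'Remarques sur un résultat non publié de B. Maurey', in *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, (1981).

[8] Gareth O. Roberts and Jeffrey S. Rosenthal, 'General state space Markov chains and MCMC algorithms', *Probability Surveys*, **1**, 20–71, (2004).

[9] Ilya Tolstikhin, Bharath Sriperumbudur, and Krikamol Muandet, 'Minimax estimation of kernel mean embeddings', *arXiv:1602.04361*, (2016).

[10] Xi-Zhu Wu, Wenkai Xu, Song Liu, and Zhi-Hua Zhou, 'Model reuse with reduced kernel mean embedding specification', *IEEE Transactions on Knowledge and Data Engineering*, **35**(1), 699–710, (2023).

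[11] Yi Xie, Zhi-Hao Tan, Yuan Jiang, and Zhi-Hua Zhou, 'Identifying helpful learnwares without examining the whole market', in *European Conference on Artificial Intelligence*, (2023).

[12] Yao-Liang Yu and Csaba Szepesvári, 'Analysis of kernel mean matching under covariate shift', in *International Conference on Machine Learning*, (2012).

[13] Yu-Jie Zhang, Yu-Hu Yan, Peng Zhao, and Zhi-Hua Zhou, 'Towards enabling learnware to handle unseen jobs', in *AAAI Conference on Artificial Intelligence*, pp. 10964–10972, (2021).

[14] Zhi-Hua Zhou, 'Learnware: on the future of machine learning', *Frontiers of Computer Science*, **10**(4), 589–590, (2016).

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

By (4), $h_i-R_i=Ud_i+\langle L_i,\nu_i-\mu_i\rangle$. The inner product has absolute value at most $U(d_i+e_i)$. ∎

### A.2 Proof of Lemma 1

Put $r=4\sqrt{\ell/(np)}$ and $\lambda=r/4$. If $r>2$, then $A=[n]$ always works, so assume $r\le2$.

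**One point** Let $\xi=\phi(\mathbf x)-\mu_P$ with $\mathbf x\sim P$, so that $\mathbb E\xi=0$ and $\|\xi\|\le2$. For a fixed $s\in\mathcal H$,

$$\|s+\xi\|^2\le V:=\|s\|^2+4+2\langle s,\xi\rangle.$$

The variable $V$ lies between $(\|s\|-2)^2$ and $(\|s\|+2)^2$, and its mean is the midpoint of this interval. The function $v\mapsto\cosh(\lambda\sqrt v)$ is a power series in $v$ with nonnegative coefficients, hence increasing and convex for $v\ge0$. Bounding it by its chord gives

$$\mathbb E\cosh(\lambda\|s+\xi\|)\le\frac{\cosh(\lambda\|s\|-2\lambda)+\cosh(\lambda\|s\|+2\lambda)}2=\cosh(2\lambda)\cosh(\lambda\|s\|).\tag{5}$$

**The whole sample** Generate the points independently as follows. With probability $p$, mark the index $j$ and draw $\mathbf x_j$ from $P$. Otherwise, draw $\mathbf x_j$ from the distribution $(Q-pP)/(1-p)$. Each point then has law $Q$. Let $A_j$ be the set of marked indices up to $j$, and define

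$$S_j=\sum_{m\in A_j}\big(\phi(\mathbf x_m)-\mu_P\big),\qquad Z_j=e^{-\lambda r|A_j|}\cosh(\lambda\|S_j\|).$$

We have $Z_0=1$, and an unmarked step leaves $Z$ unchanged. By (5), a marked step multiplies it, in expectation given the past, by at most

$$e^{-\lambda r}\cosh(2\lambda)\le e^{-\lambda r+2\lambda^2}=e^{-r^2/8}\le1-r^2/16.$$

Here we used $\cosh u\le e^{u^2/2}$, and $e^{-u}\le1-u/2$ for $0\le u\le1$. Therefore

$$\mathbb EZ_n\le(1-pr^2/16)^n\le e^{-\ell}.$$

By Markov's inequality, $Z_n<1/2$ with probability at least $1-2e^{-\ell}$. Since $\cosh u\ge e^u/2$, this event implies $\|S_n\|<r|A_n|$. Thus $A=A_n$ is nonempty, and dividing by $|A|$ gives the claim. When $p=1$, every index is marked. ∎

### A.3 Proof of Theorem 1

We apply Lemma 1 three times.

1. Fix developer $i$'s data, and take $P=Q$ to be its empirical distribution, with $n=M$ and $p=\ell=1$. Since $1-2/e>0$, some average of $M$ features lies within $4/\sqrt M$ of $\hat\mu_i$. This average is feasible in (2), so $\|\tilde\mu_i-\hat\mu_i\|\le4/\sqrt M$ always.

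2. Take $P=Q=P_i$, $n=N$, $p=1$ and $\ell=\ell_s$. Together with step 1, this gives $e_i\le a_s$, except with probability at most $\delta/(3s)$.

3. For a key learnware, (3) allows $P=P_i$, $Q=P_t$, $n=N_t$, $p=w$ and $\ell=\ell_K$. Except with probability at most $\delta/(3K)$, the convex hull of the user's features contains a point at distance less than $b$ from $\mu_i$. Since $\nu_i$ is the point of that hull nearest to $\tilde\mu_i$, we get $d_i<e_i+b$.

Use step 2 with $s=C$ for every learnware. For every key learnware, also use step 2 with $s=K$, and step 3. Each of these three families of events fails with total probability at most $\delta/3$. Suppose that none fails.

**Key learnwares are accepted** For $i\in\mathrm{Key}$, Proposition 1 and (3) give

$$h_i\le\epsilon+U(e_i+2d_i)<\epsilon+U(3a_K+2b)=\theta.$$

**Accepted learnwares have small risk** If $h_i\le\theta$, Proposition 1 gives

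$$R_i\le h_i+Ue_i\le\theta+Ua_C\le\epsilon+U(4a_C+2b).$$

Substituting $a_C$ and $b$ completes the proof. ∎

**Remark 2** Suppose the second conclusion is wanted only for a nonempty set $I\subseteq[C]$ fixed in advance. Then replace the first family of events by step 2 with $s=|I|$ for $i\in I$. This changes $a_C$ to $a_{|I|}$ in the bound $\theta+Ua_C$.

### A.4 Proof of Proposition 2

Take $\mathcal X=\{0,1\}$, $k(x,x')=\mathbb 1[x=x']$, the 0-1 loss, $f_t\equiv0$, and $\hat f_i(x)=x$ for all $i$. Then $L_i=\phi(1)$ has norm 1. Let $P_t=P_1$ be Bernoulli$(1/2)$, and let $P_i$ be Bernoulli$(1/2+\Delta)$ for $i\ge2$. Thus $R_1=1/2$ and $R_i=1/2+\Delta$. Draw all datasets independently.

Since $M\ge2$, we have $\tilde\mu_i=\hat\mu_i$. Consider three independent events.

- The user's sample contains both points. This has probability at least $3/4$. In that case $\nu_i=\hat\mu_i$, so $h_i$ is the fraction of ones in developer $i$'s data.

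- Developer 1 draws at least $N/2$ ones. This has probability at least $1/2$.

- Some developer $i\ge2$ draws exactly $N/2$ ones. Each does so with probability
$$\binom N{N/2}\Big(\frac14-\Delta^2\Big)^{N/2}\ge\frac{(1-4\Delta^2)^{N/2}}{N+1}\ge\frac{e^{-4N\Delta^2}}{N+1}\ge\frac1{C-1},$$
where we used $\binom N{N/2}\ge2^N/(N+1)$, and $1-u\ge e^{-2u}$ for $0\le u\le1/2$. So this event has probability at least $1-1/e$.

All three occur with probability at least $\frac38(1-1/e)>1/5$, and then $h_i=1/2\le h_1$ for some $i\ge2$. ∎
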